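# Optimally Sparse Kernel Classifiers with Virtual Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel classifier supported on data points needs Θ(R²) support vectors to compete with the hinge loss of a predictor of norm R. We determine how many are needed when the support vectors may be arbitrary points, as in reduced set methods. The data lie in the unit ball of ℝᵈ and are otherwise arbitrary.

For a polynomial kernel of degree p and excess error ε, the answer is
$$\Theta\big(\min\{(R^2\log(1/\epsilon))^{1-1/p},\ R^2,\ d^{p-1}\}\big).$$
For the Gaussian kernel, in the worst dimension, it is $R^2\exp(-(2+o(1))\sqrt{\log R\,\log\log R})$. For every dot-product kernel it is $o(R^2)$. All of the upper bounds are attained in polynomial time, by deterministic classifiers, with the usual sample size bound for an SVM.

## 1 Overview

Each support vector of a kernel classifier costs one kernel evaluation at test time. Chapter 3 of Cotter's thesis [7], based on work with Shalev-Shwartz and Srebro [8], shows that O(R²) support vectors suffice to compete with any predictor of norm R, and that Ω(R²) are necessary.

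That lower bound assumes the support vectors are data points. Reduced set methods, introduced by Burges [5], use freely chosen *virtual* vectors instead. The thesis points out that these methods escape its lower bound, but lead to non-convex problems. This leaves two questions: how sparse can a kernel classifier be, and can that sparsity be reached efficiently?

We answer both questions for polynomial and Gaussian kernels.

| Kernel | Data points [7] | Virtual vectors (this paper) |
|---|---|---|
| Quadratic | Θ(R²) | Θ(R) |
| Polynomial of degree p | Θ(R²) | $\Theta(R^{2-2/p})$ |
| Gaussian | Θ(R²) | $R^2e^{-(2+o(1))\sqrt{\log R\log\log R}}$ |
| Any dot-product kernel | Θ(R²) | o(R²) |

*Table 1: Support size for a fixed small ε, in the worst case over dimensions and distributions.*

The results also apply to neural networks. For the kernel $\langle x,z\rangle^p$, an expansion on s virtual vectors is a two-layer polynomial network of width s. We show that its optimal dimension-free $L^2$ approximation rate on the unit ball of the kernel space is $s^{-p/(2p-2)}$. The classical sampling and greedy arguments give $s^{-1/2}$.

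Section 2 states the main result. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 a comparison with earlier work. Proofs are collected in Section 6.

## 2 Setup and Main Result

Let B be the unit ball of ℝᵈ. We consider kernels
$$K(x,z)=\omega(x)\omega(z)\,\phi(\langle x,z\rangle),\qquad \phi(t)=\sum_{j\ge0}a_jt^j,\quad a_j\ge0,$$
with φ nonconstant, of two types.

- A *dot-product kernel* has ω = 1 and φ(1) ≤ 1. It is *polynomial of degree p* if φ is.
- The *Gaussian kernel* $e^{-\gamma\|x-z\|^2}$ has $\omega(x)=e^{-\gamma\|x\|^2}$ and $a_j=(2\gamma)^j/j!$.

The kernel is fixed throughout. Constants may depend on it, but never on d, R, ε or the distribution. Tensor norms are Frobenius norms.

With the feature map $\Phi(x)=\omega(x)(\sqrt{a_j}\,x^{\otimes j})_{j\ge0}$, the predictor $g_w=\langle w,\Phi(\cdot)\rangle$ has the form
$$g_w(x)=\omega(x)\sum_{j\ge0}\langle T_j,x^{\otimes j}\rangle,\qquad \|T_j\|^2\le a_j\|w\|^2. \tag{1}$$

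For a distribution on B × {±1}, let $\mathcal L_{0/1}(h)=\Pr\{yh(x)\le0\}$ and $\mathcal L_{\rm hinge}(h)=\mathbb E\max(0,1-yh(x))$. Hats denote averages over a training set. An *expansion of size s* is a function
$$h(x)=b+\sum_{l=1}^s\beta_lK(z_l,x).$$
Our constructions use $z_l\in B$, while our lower bounds allow any $z_l\in\mathbb R^d$.

Let $S(d,R,\epsilon)$ be the least s such that, for every distribution and every u with ‖u‖ ≤ R, some expansion h of size s satisfies
$$\mathcal L_{0/1}(h)\le\mathcal L_{\rm hinge}(g_u)+\epsilon .$$
Put $S(R,\epsilon)=\sup_dS(d,R,\epsilon)$ and Λ = log(1/ε).

**Theorem 1.** *Let R be sufficiently large.*

*(a) For a polynomial kernel of degree p ≥ 2, all d ≥ 2 and all $0\le\epsilon\le2^{-p-7}$,*
$$S(d,R,\epsilon)=\Theta\Big(\min\big\{(R^2\Lambda)^{1-1/p},\ R^2,\ d^{p-1}\big\}\Big).$$

*(b) For the Gaussian kernel, uniformly over ε ≤ 1/4 with $\Lambda\le e^{\sqrt{\log R}}$,*
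$$S(R,\epsilon)=R^2\exp\Big(-(2+o(1))\sqrt{\log R\,\log\log R}\Big).$$

*(c) For any dot-product kernel, with ε as in (b) and C an absolute constant,*
$$S(R,\epsilon)=O\Big(R^2\big[\phi(1)-\phi\big(1-C/\sqrt{\log R}\big)\big]\Big)=o(R^2).$$

*Proof.* In Sections 6.3 and 6.5.

For polynomial kernels, then, R² virtual vectors become necessary only when ε is exponentially small in $R^{2/(p-1)}$.

## 3 Learning with Virtual Support Vectors

### 3.1 Warmup: The Quadratic Kernel

Let $g(x)=x^TAx$ with ‖A‖ ≤ R. Keep the m eigencomponents of A of largest magnitude. The remainder A′ has spectral norm at most $R/\sqrt m$, so simply discarding it requires m ≈ R².

Instead, draw m random sign vectors $\xi_i$ and replace $x^TA'x$ by
$$\frac1m\sum_{i=1}^m\langle\xi_i,x\rangle\langle A'\xi_i,x\rangle .$$
This estimate is unbiased, with standard deviation $O(\|A'x\|/\sqrt m)=O(R/m)$. Each product of two linear forms is a difference of two squares. Hence O(R) virtual vectors give constant accuracy.

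### 3.2 Compressing a Tensor

For higher degrees we alternate the same two steps. A greedy step makes the vector T(·,x,…,x) short. A random step then reduces the problem to m tensors of one lower order.

**Algorithm 1.** `compress(T, p)` takes a tensor T of order p. A set 𝒳 ⊆ B, a bound ρ ≥ ‖T‖ and an integer m ≥ 2 stay fixed throughout the recursion.

1. If p = 1, return T. Otherwise set $\tilde T=0$.
2. While some x ∈ 𝒳 has $\|v\|>\rho\,m^{-(p-1)/2}$, where v = T(·,x,…,x), subtract $v\otimes x^{\otimes(p-1)}$ from T and add it to $\tilde T$.
3. Find an orthonormal basis $f_1,\dots,f_d$ that diagonalizes the quadratic form $\xi\mapsto\|T(\xi,\cdot,\dots,\cdot)\|^2$.
4. For i = 1,…,m, draw $\xi_i=\sum_l\pm f_l$ with independent uniform signs, and add $\frac1m\,\xi_i\otimes\texttt{compress}(T(\xi_i,\cdot,\dots,\cdot),\,p-1)$ to $\tilde T$.
5. Return $\tilde T$.

The choices in lines 2 and 3 follow any fixed rule. Line 3 makes the norm of each subproblem independent of the signs. This keeps the error sub-Gaussian up to its m-th moment, which gives the optimal dependence on ε.

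**Lemma 2.** *The output $\tilde T$ is a sum of at most $pm^{p-1}$ rank-one tensors. For every x ∈ 𝒳, the error $Z=\langle\tilde T-T,x^{\otimes p}\rangle$ has mean zero, and for every even q with 2 ≤ q ≤ m,*
$$(\mathbb EZ^q)^{1/q}\le3^p\rho\sqrt{q/m^p}.$$

*Proof.* In Section 6.1.

### 3.3 From Tensors to Kernels

We need two elementary tools. The first is a two-sided form of the sparsification procedure of [7]. The second converts rank-one tensors into virtual vectors.

**Lemma 3.** *Let K′ be a positive semidefinite kernel with K′(x,x) ≤ η on 𝒳, and let f have norm at most ρ in its Hilbert space. For θ > 0, there is a sum f′ of at most $\eta\rho^2/\theta^2$ terms $\pm(\theta/\eta)K'(x,\cdot)$, with x ∈ 𝒳, such that |f − f′| ≤ θ on 𝒳 and ‖f′‖ ≤ 2ρ.*

**Lemma 4.** *If $a_j>0$, then $\omega(x)\prod_{l=1}^j\langle v_l,x\rangle$ is a uniform limit on B of expansions of size $2^j$.*

Applying Algorithm 1 to each degree in (1) now gives a pointwise approximation.

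**Theorem 5.** *Let ‖w‖ ≤ R and 𝒳 ⊆ B. In each case of Theorem 1, there is a random expansion h, whose size always obeys the stated upper bound, such that*
$$\Pr\{|h(x)-g_w(x)|>1/4\}\le\epsilon\qquad\text{for every }x\in\mathcal X.$$

*Proofs.* In Section 6.2.

### 3.4 Putting it Together

When 𝒳 = B, line 2 of Algorithm 1 is a non-convex search. For learning, it is enough to search the training set. Given n examples and parameters R, ε, δ, we proceed as follows.

1. Train an SVM, obtaining w with ‖w‖ ≤ 2R and empirical hinge loss at most ε above the minimum over the ball of radius R.
2. Apply Lemma 3 on the training set with η = 1 and θ = 1/4. This gives w′, built from at most 64R² examples, with ‖w′‖ ≤ 4R.
3. Apply Theorem 5 to w′ on the training set, with failure probability ε/2. Repeat, at most $\lceil\log_2(4/\delta)\rceil$ times, until $|h-g_{w'}|\le1/4$ on all but εn examples.
4. Split [−1/2, 1/2] into n equal intervals. Return h + b, where b is the midpoint giving the smallest training error.

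**Theorem 6.** *Let ‖u‖ ≤ R and $L^*=\mathcal L_{\rm hinge}(g_u)$, and let ε > 0 be as in Theorem 1. With*
$$n=\tilde O\Big(\frac{L^*+\epsilon}{\epsilon}\cdot\frac{R^2}{\epsilon}\,\log\frac1\delta\Big)$$
*examples, the procedure returns, with probability at least 1 − δ, an expansion with error at most $L^*+O(\epsilon)$ whose size obeys the upper bound of Theorem 1. It uses poly(n,d) arithmetic operations, kernel evaluations and d × d eigendecompositions.*

*Proof.* In Section 6.3.

The sample size and error bounds are those of [7]. Only the support size has changed.

### 3.5 A Data-Independent Variant

If mean-square accuracy suffices, the greedy search can be replaced by a principal component analysis of the predictor itself.

**Theorem 7.** *Let K be polynomial of degree p ≥ 2, let w be supported on n points with ‖w‖ ≤ R, and let 0 < θ ≤ R. In $O(n^2d+nsd)$ operations one can draw an expansion h of size $s=O((R/\theta)^{2-2/p})$ such that*
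$$\mathbb E\,(h(x)-g_w(x))^2\le\theta^2\qquad\text{for every }x\in B.$$
*Conversely, for large R/θ there are a dimension, a distribution and a w with ‖w‖ ≤ R for which mean-square error θ² requires size $\Omega((R/\theta)^{2-2/p})$.*

*Proof.* In Section 6.4.

## 4 Lower Bounds

We first check that the lower bound of [7] for data points holds for each of our kernels, even with a bias. Let $\kappa=K(e_1,e_1)-K(e_1,e_2)>0$.

**Lemma 8.** *For even d, there are a distribution and a u with $\|u\|^2=d/\kappa$ and zero hinge loss such that every expansion on data points with error at most 1/4 has size at least d/4.*

For virtual vectors, we build distributions on which a small expansion yields a tensor of small rank. We then use the following counting lemma.

**Lemma 9.** *There is an absolute constant $c_0>0$ such that, for all p and m, some $Y\in\{\pm1\}^{[m]^p}$ has the following property. Every real tensor M with $Y_IM_I>0$ on at least 5/8 of the entries has rank at least $c_0m^{p-1}/p^2$.*

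**Lemma 10.** *Let K be polynomial of degree p, let ℓ ≥ 1 be an integer, let m be a multiple of 4ℓ, and let d ≥ pm. There are a distribution and a u with $\|u\|^2=(pm)^p/(a_p\ell)$ and zero hinge loss such that every expansion with error at most $2^{-p-4\ell-3}$ has size at least $c_0m^{p-1}/p^2$.*

**Lemma 11.** *Let K be Gaussian, p ≥ 2γ and d = pm. There are a distribution and a u with $\|u\|^2\le(pm/\gamma)^p$ and zero hinge loss such that every expansion with error at most 1/4 has size at least $c_0m^{p-1}/p^2-1$.*

*Proofs.* In Section 6.5.

## 5 Relationship to Other Methods

**Reduced set methods.** Burges [5] solved the quadratic case by an eigendecomposition, which may use d vectors. Later methods choose virtual vectors by local search or heuristics [11, 14, 20]. We know of no earlier guarantee below R² that holds in every dimension and for every distribution.

**Greedy and sampling bounds.** The arguments of Maurey, Jones and Barron (see [3]) give error $s^{-1/2}$ with s terms. So do the sparsifier of [7] and the greedy tensor decomposition of de la Vega et al. [10]; see also [12]. Line 2 of Algorithm 1 is such a greedy step, stopped early. Theorem 1(a) with ε = 0 shows that this rate is optimal for uniform approximation, so our improvement requires a small exceptional set.

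**Random features.** The estimator in Theorem 7 builds on the product features of Kar and Karnick [15]. The closest results to ours are those of Daniely [9] and Ghorbani et al. [13]. They show that adapting the first layer of a network can save a factor of d in width, for nearly isotropic data and for uniform data on the sphere respectively. We make no assumption on the distribution or the dimension.

**Other borrowed ideas.** Treating the top eigenvectors exactly and the rest by sampling is the principle behind the Hutch++ trace estimator [16]. Our random bias is the slant-loss argument of [7], moved from test time to training time. Lemma 9 is the counting method of Alon, Frankl and Rödl [2]. Exponentials were treated as monomials on discrete inputs by Bartlett and Williamson [4].

**Limitations.** As in [7], cost is measured in kernel evaluations. Tensor sketches [1, 17] do not produce kernel expansions, but for large d they can use less arithmetic. Our constants are exponential in the degree. Except for homogeneous polynomial kernels, Lemma 4 uses small finite differences and hence large coefficients. We have no matching lower bound for Theorem 1(c), and we report no experiments.

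## 6 Proofs

### 6.1 Proof of Lemma 2

Since ‖x‖ ≤ 1, each pass through line 2 satisfies
$$\|T-v\otimes x^{\otimes(p-1)}\|^2=\|T\|^2-2\|v\|^2+\|v\|^2\|x\|^{2p-2}\le\|T\|^2-\|v\|^2 .$$
So there are at most $m^{p-1}$ passes, and the remaining tensor T′ has ‖T′‖ ≤ ρ. By line 3, for every choice of signs,
$$\|T'(\xi_i,\cdot,\dots,\cdot)\|^2=\sum_l\|T'(f_l,\cdot,\dots,\cdot)\|^2=\|T'\|^2 .$$
Thus ρ is a valid bound in every recursive call. The number of terms satisfies $N_1=1$ and $N_p\le m^{p-1}+mN_{p-1}$, which gives $N_p\le pm^{p-1}$.

Write $\|\cdot\|_q$ for the $L^q$ norm, and $\nu_q\le\sqrt q$ for the $L^q$ norm of a standard Gaussian. We use three facts for even q.

1. A sum of independent signs with coefficient vector c has $L^q$ norm at most $\nu_q\|c\|$. To see this, expand the q-th power and compare it termwise with the Gaussian sum.
2. Let $X_i$ be independent and centered, with $\|X_i\|_r\le\sigma_i\nu_r$ for all even r ≤ q. Then $\|\sum X_i\|_q\le2\nu_q\|\sigma\|$. Symmetrization costs the factor 2, after which the same comparison applies.
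3. If ‖y‖ ≤ 1 and q ≤ m, then $\|(\sum_{i\le m}\langle\xi_i,y\rangle^2)^{1/2}\|_q\le\sqrt{2m}$. By fact 1 and termwise comparison, the q-th moment is at most the chi-square moment m(m+2)⋯(m+q−2).

We prove by induction that 𝔼Z = 0 and
$$\|Z\|_q\le A_p\,\nu_q\,\rho\,m^{-p/2},\qquad A_p=3^p-3 .$$
For p = 1 we have Z = 0. For p ≥ 2, let v = T′(·,x,…,x), so that $\|v\|\le\rho m^{-(p-1)/2}$. Let $Z^{(i)}$ be the error at x of the i-th recursive call. Then $Z=Z_1+Z_2$, where
$$Z_1=\frac1m\sum_i\langle\xi_i,x\rangle\langle\xi_i,v\rangle-\langle x,v\rangle,\qquad Z_2=\frac1m\sum_i\langle\xi_i,x\rangle Z^{(i)} .$$

*The term $Z_1$.* In the basis $(f_l)$ the diagonal terms cancel, so $\mathbb EZ_1=0$. If I is a uniformly random set of coordinates, the usual decoupling identity gives
$$Z_1=\frac4m\,\mathbb E_I\sum_i\langle\xi_i,x_I\rangle\langle\xi_i,v_{I^c}\rangle .$$
Fix I and condition on the signs in I. Apply fact 1 to the other signs, then fact 3, and finally average over I. This yields
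$$\|Z_1\|_q\le\frac4m\,\nu_q\|v\|\sqrt{2m}\le4\sqrt2\,\nu_q\,\rho\,m^{-p/2}.$$

*The term $Z_2$.* Given the $\xi_i$, the errors $Z^{(i)}$ are independent and centered, so $\mathbb EZ_2=0$. By induction, fact 2 applies conditionally with $\sigma_i=|\langle\xi_i,x\rangle|A_{p-1}\rho\,m^{-(p+1)/2}$. Fact 3 then gives
$$\|Z_2\|_q\le2\sqrt2\,A_{p-1}\,\nu_q\,\rho\,m^{-p/2}.$$

Finally, $4\sqrt2+2\sqrt2A_{p-1}\le6+3A_{p-1}=A_p$. ∎

### 6.2 Proofs for Section 3.3

**Proof of Lemma 3.** Start from f′ = 0. While some x ∈ 𝒳 has |f(x) − f′(x)| > θ, add $(\theta/\eta)K'(x,\cdot)$ to f′ with the sign of f(x) − f′(x). Each step lowers $\|f-f'\|^2$ by at least $2\theta^2/\eta-\theta^2/\eta=\theta^2/\eta$. This bounds the number of steps, and shows that ‖f − f′‖ ≤ ρ. ∎

**Proof of Lemma 4.** For U ⊆ [j], put $z_U=t\sum_{l\in U}v_l$. For small t > 0 these points lie in the interior of B, and
$$t^{-j}\sum_U(-1)^{j-|U|}\frac{K(z_U,x)}{\omega(z_U)}=\omega(x)\prod_l\langle v_l,x\rangle\int_{[0,1]^j}\phi^{(j)}\Big(t\sum_l\tau_l\langle v_l,x\rangle\Big)\,d\tau .$$
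The integral is $j!\,a_j+O(t)$, uniformly on B. If φ has degree j, it equals $j!\,a_j$ exactly. ∎

Both Gaussian bounds use the following estimate. For every fixed real c, as L → ∞,
$$\min_{j\ge1}\Big(\frac Lj+j\log j-cj\Big)=(1+o(1))\sqrt{2L\log L}. \tag{2}$$
Indeed, if $j\le\sqrt L/\log L$, the first term is at least $\sqrt L\log L$, and the rest is bounded below by a constant. Otherwise $\log j-c\ge(\frac12-o(1))\log L$, and the AM–GM inequality gives the lower bound. It is attained at $j=\lceil\sqrt{2L/\log L}\,\rceil$. For $L=\log R^2$, the right side of (2) is $(2+o(1))\sqrt{\log R\log\log R}$.

**Proof of Theorem 5.** In (1), keep the terms of degree 0 and 1. For j ≥ 2 with $a_j>0$, set
$$\rho^2=a_jR^2,\qquad\theta_j=2^{-j-3},\qquad r=\rho^2/\theta_j^2,$$
and let q be the least even integer with q ≥ Λ + j. Then q ≤ 4jΛ. We approximate $T_j$ in one of two ways.

*Case $r\le q^{j-1}$, which includes ε = 0.* Run only line 2 of Algorithm 1, with threshold $\theta_j$, and discard the remainder. This gives at most $r\le(qr)^{1-1/j}$ terms, with error at most $\theta_j$ everywhere on 𝒳. If r < 1, there are no terms.

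*Case $r>q^{j-1}$.* Run Algorithm 1 with $m=\lceil25(qr)^{1/j}\rceil\ge q$. By Lemma 2, the error at any x ∈ 𝒳 has $L^q$ norm at most $(3/5)^j\theta_j\le\theta_j/e$. It therefore exceeds $\theta_j$ with probability at most $e^{-q}\le\epsilon e^{-j}$. There are at most $j\,26^j(qr)^{1-1/j}$ terms, and here $(qr)^{1-1/j}<r$.

At each x ∈ 𝒳, the errors of all degrees sum to at most 1/8, except with probability ε. We convert the terms using Lemma 4, with total additional error at most 1/16. For an absolute constant $C_1$, degree j then uses at most
$$C_1^{\,j}\min\{a_jR^2,\ (a_jR^2\Lambda)^{1-1/j}\} \tag{3}$$
virtual vectors. Degrees 0 and 1 use at most three.

*(a) Polynomial kernels.* Summing (3) over j ≤ p gives the first two bounds. For the third, write each $T_j$ exactly as a sum of $d^{j-1}$ rank-one tensors and apply Lemma 4.

*(b) The Gaussian kernel.* Only O(log R) degrees have r ≥ 1, so the expansion is finite. Since $(j/e)^j\le j!\le j^j$, we have $a_j^{1-1/j}\le e^{O(j)}j^{-j}$. With $L=\log R^2$, the total size is at most
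$$3+\Lambda R^2\sum_{j\ge2}e^{-j}\exp\Big(-\frac Lj-j\log j+cj\Big)$$
for a constant c. The claim follows from (2), because $\log\Lambda\le\sqrt{\log R}$.

*(c) Dot-product kernels.* Let $J=\lfloor c_1\sqrt{\log R}\rfloor$, and use the construction above only for j ≤ J. For a small absolute constant $c_1$, these degrees use at most
$$3+JC_1^J\Lambda R^{2-2/J}\le R^2e^{-\sqrt{\log R}}$$
vectors. For the higher degrees, consider
$$K'(z,x)=K(z,x)-K\big((1-\tfrac1J)z,x\big)=\sum_ja_j\big(1-(1-\tfrac1J)^j\big)\langle z,x\rangle^j .$$
This kernel is positive semidefinite, and $K'(x,x)\le\eta:=\phi(1)-\phi(1-1/J)$. For j > J its coefficients are at least $a_j/2$. So the part of $g_w$ of degree above J has K′-norm at most $\sqrt2R$.

Lemma 3 approximates this part to within 1/16 using O(ηR²) terms, each of which costs two virtual vectors. Since $\eta\ge(\phi(1)-a_0)/J$, this dominates the cost of the low degrees. Finally, η → 0 because φ is continuous on [0,1]. ∎

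### 6.3 Proofs of the Classification Guarantees

Let b be uniform on [−1/2, 1/2], and suppose |h(x) − g(x)| ≤ 1/2. Then
$$\Pr_b\{y(h(x)+b)\le0\}\le\max\big(0,\tfrac12-yh(x)\big)\le\max(0,1-yg(x)). \tag{4}$$
If b is uniform on the n midpoints of step 4, the probability increases by at most 1/n.

**Proof of the upper bounds in Theorem 1.** Apply Theorem 5 to u with 𝒳 = B. By (4),
$$\mathbb E_{h,b}\,\mathcal L_{0/1}(h+b)\le\mathcal L_{\rm hinge}(g_u)+\epsilon .$$
Some realization of (h, b) does at least as well. ∎

**Proof of Theorem 6.**

*Size.* Replacing R by 4R and ε by ε/2 does not change the form of the bounds.

*Training error.* The hinge loss of $g_u$ lies in [0, 1+R]. By Bernstein's inequality, $\hat{\mathcal L}_{\rm hinge}(g_u)\le L^*+\epsilon$ with probability at least 1 − δ/4. By Markov's inequality, each attempt in step 3 succeeds with probability at least 1/2, so all attempts fail with probability at most δ/4. After a success, $|h-g_w|\le1/2$ on all but εn examples. By (4), the output has training error at most $L^*+3\epsilon+1/n$.

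*Generalization.* We use the standard sample compression bound ([18, Theorem 30.2]; see also [7, Chapter 3]), with a union bound over reconstruction maps. Fix N maps from lists of k ≤ n/2 examples to classifiers. With probability at least 1 − δ/4, every classifier they produce from the training set satisfies
$$\mathcal L_{0/1}\le\hat{\mathcal L}_{0/1}+O\Big(\sqrt{\hat{\mathcal L}_{0/1}\,\Gamma/n}+\Gamma/n\Big),\qquad\Gamma=k\log n+\log(4N/\delta).$$

The recursion trees depend only on K, R and ε. Draw all their signs in advance, independently of the data, and condition on them. The output is then determined by:

- the examples and signs chosen in the applications of Lemma 3;
- the examples chosen in each run of line 2;
- the index of the successful attempt, and the bias.

By the counts in Section 6.2, the greedy loops have k = O(R²) available steps in total. Record for each step whether it is used and, where relevant, its sign. This gives $\log N=O(k+\log n+\log(1/\delta))$. Hence $\Gamma=O(R^2\log n+\log(1/\delta))$, and the stated n gives error $L^*+O(\epsilon)$.

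*Running time.* Every tensor of order j that occurs can be stored as $\sum_{i\le n}v_i\otimes x_i^{\otimes(j-1)}$, where the $x_i$ are the training vectors. Both line 2 and contraction with ξ preserve this form. The quadratic form in line 3 has matrix
$$\sum_{i,i'}\langle x_i,x_{i'}\rangle^{j-1}v_iv_{i'}^T .$$
So each call and each greedy step takes poly(n,d) operations. Each attempt involves O(R²) of them. ∎

### 6.4 Proof of Theorem 7

Fix a degree 2 ≤ j ≤ p. The tensor $T=T_j$ is symmetric, and ‖T‖ ≤ R. Let G be the matrix of the form $\xi\mapsto\|T(\xi,\cdot,\dots,\cdot)\|^2$, which has trace ‖T‖². Let P project onto its top min(m,d) eigenvectors, and let Q = I − P. For x ∈ B,
$$\|T(Qx,\cdot,\dots,\cdot)\|^2\le R^2/m .$$
By telescoping and symmetry,
$$T(x,\dots,x)=T(Px,\dots,Px)+\sum_{l=0}^{j-1}T(Qx,\underbrace{Px,\dots,Px}_{l},x,\dots,x).$$

The first term is a sum of at most $m^{j-1}$ products of linear forms. Each remaining term has the form $T(Qx,y_2,\dots,y_j)$ with $y_i\in\{x,Px\}$. For independent standard Gaussian vectors $\xi_i$, it is the mean of
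$$T(Qx,\xi_2,\dots,\xi_j)\prod_{i=2}^j\langle\xi_i,y_i\rangle,$$
which is also a product of linear forms in x.

Apply $\mathbb E\langle\xi,a\rangle^2\langle\xi,y\rangle^2\le3\|a\|^2\|y\|^2$ to one argument at a time. The second moment of this product is then at most $3^{j-1}R^2/m$. Averaging $m^{j-1}$ independent copies gives variance at most $3^{j-1}R^2/m^j$. It suffices to take $m=O((R/\theta)^{2/j})$, sum over the degrees, and apply Lemma 4.

Computing and diagonalizing G within the span of the support vectors takes O(n²d) operations. Each product takes a further O(nd).

For the converse, let $\epsilon_0=2^{-p-7}$. Take the distribution and predictor u of Lemma 10 with ℓ = 1 and m as large as $\|u\|\le R\sqrt{\epsilon_0}/\theta$ allows. Then $w=\theta u/\sqrt{\epsilon_0}$ has norm at most R and margin at least $\theta/\sqrt{\epsilon_0}$. By Markov's inequality, any h within mean-square distance θ² of $g_w$ has classification error at most $\epsilon_0$. Its size is therefore $\Omega(m^{p-1})=\Omega((R/\theta)^{2-2/p})$. ∎

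### 6.5 Proofs of the Lower Bounds

**Proof of Lemma 8.** Let x be uniform on $e_1,\dots,e_d$, with balanced labels $y_i$. Then $u=\kappa^{-1}\sum_iy_i\Phi(e_i)$ satisfies $g_u(e_i)=y_i$ and $\|u\|^2=d/\kappa$. An expansion on s of these points is constant on the others, so it errs on at least d/2 − s points. ∎

**Proof of Lemma 9.** Let $N=m^p$ and $s=\lfloor c_0m^{p-1}/p^2\rfloor$. We must rule out tensors of rank at most s, which is trivial if s = 0.

The entries of such a tensor are polynomials of degree p in W = spm variables. A small perturbation of the variables makes all entries nonzero and preserves the existing nonzero signs. Warren's theorem [19] states that N ≥ W polynomials of degree at most p in W real variables realize at most $(4epN/W)^W$ sign vectors in $\{\pm1\}^N$.

Since $W/N\le c_0/p$, the logarithm of this count is at most
$$N\,\frac{c_0}{p}\log\frac{4ep^2}{c_0}<\frac N{32}$$
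for small $c_0$. By Hoeffding's inequality, a uniformly random Y agrees with a fixed sign vector on at least 5N/8 entries with probability at most $e^{-N/32}$. A union bound gives the required Y. ∎

**Proof of Lemma 10.** Take Y from Lemma 9. Partition its entries into *cells* by fixing $(i_1,\dots,i_{p-1})$ and letting the last index range over one of m/(4ℓ) disjoint blocks of size 4ℓ.

To draw an example, choose uniformly a cell, a subset F of size ℓ of its block, and signs $\sigma\in\{\pm1\}^p$. Set
$$v_F=\frac1{\sqrt\ell}\sum_{i\in F}Y_{i_1\dots i_{p-1}i}\,e_i,\qquad x=\frac1{\sqrt p}\big(\sigma_1e_{i_1},\dots,\sigma_{p-1}e_{i_{p-1}},\sigma_pv_F\big),\qquad y=\prod_j\sigma_j .$$
Here x is a unit vector made of p pieces $x^{(1)},\dots,x^{(p)}\in\mathbb R^m$. The function
$$g_u(x)=p^{p/2}\ell^{-1/2}\,Y(x^{(1)},\dots,x^{(p)})$$
satisfies $yg_u(x)=1$ on every example. It is represented by a u with $\|u\|^2=(pm)^p/(a_p\ell)$.

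Let h be an expansion of size s. It is a polynomial of degree at most p, so averaging yh(x) over σ removes every monomial except those linear in each piece. Thus
$$\mathbb E_\sigma[yh(x)]=M(e_{i_1},\dots,e_{i_{p-1}},v_F),\qquad M=\frac{a_p\,p!}{p^{p/2}}\sum_{l=1}^s\beta_l\,z_l^{(1)}\otimes\dots\otimes z_l^{(p)} .$$

Each cell has at most $2^{p+4\ell}$ equally likely choices of (F,σ). If the error of h is at most $2^{-p-4\ell-3}$, then h makes no mistake in at least 7/8 of the cells.

In such a cell, the sum of $Y_IM_I$ over any ℓ entries is positive. Hence fewer than ℓ of its 4ℓ entries have $Y_IM_I\le0$. Overall, $Y_IM_I>0$ on a fraction at least $\frac78\cdot\frac34>\frac58$ of the entries. Since M has rank at most s, Lemma 9 applies. ∎

**Proof of Lemma 11.** For uniform $I\in[m]^p$, let $x_I=p^{-1/2}(e_{i_1},\dots,e_{i_p})$, with the label $Y_I$ from Lemma 9. Put $\tau=e^{-2\gamma/p}$. The kernel matrix of these points is
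$$\big((1-\tau)\,\mathrm{Id}+\tau\mathbf 1\mathbf 1^T\big)^{\otimes p}\succeq(1-\tau)^p\,\mathrm{Id}\succeq(\gamma/p)^p\,\mathrm{Id}.$$
The minimum-norm interpolant of the labels therefore has squared norm at most $(pm/\gamma)^p$.

For every z,
$$K(z,x_I)=e^{-\gamma(1+\|z\|^2)}\prod_{j=1}^pe^{2\gamma z^{(j)}_{i_j}/\sqrt p}$$
is a rank-one tensor in I, as is the bias. So the values of an expansion of size s form a tensor of rank at most s + 1, and Lemma 9 applies. ∎

**Proof of the lower bounds in Theorem 1.** For (a), let
$$m_0=c\,\min\{d,\ (R^2\Lambda)^{1/p},\ R^{2/(p-1)}\},$$
where c ≤ 1/p is a small constant. We must show that $S=\Omega(m_0^{p-1})$.

If $m_0<4$, it suffices that S ≥ 1, which follows from Lemma 8 with two points. Otherwise, set
$$\ell=\min\Big\{\Big\lfloor\frac{\log_2(1/\epsilon)-p-3}4\Big\rfloor,\ \Big\lfloor\frac{m_0}4\Big\rfloor\Big\}.$$
Then ℓ ≥ 1 and $\ell\ge c_p\min(\Lambda,m_0)$, where $c_p>0$ depends only on p. Let m be the largest multiple of 4ℓ not exceeding $m_0$, so that $m\ge m_0/2$. We have pm ≤ d and
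$$m^p\le cR^2\min(\Lambda,m_0)\le(c/c_p)R^2\ell .$$
For small c, the predictor of Lemma 10 thus has norm at most R, and that lemma gives the bound.

For (b), let $L=\log R^2$, and apply Lemma 11 with
$$p=\big\lceil\sqrt{2L/\log L}\,\big\rceil,\qquad m=\big\lfloor\gamma R^{2/p}/p\big\rfloor .$$
Both tend to infinity, and ‖u‖ ≤ R. Therefore
$$\log S(R,\epsilon)\ge(p-1)\log m-O(\log p)\ge L-\frac Lp-p\log p-O(p)=L-(1+o(1))\sqrt{2L\log L}.$$
This matches the upper bound. ∎

## References

1. T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
2. N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
3. A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.
4. P. Bartlett, R. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation*, 1996.
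5. C. Burges. Simplified support vector decision rules. *ICML*, 1996. See also [6].
6. C. Burges, B. Schölkopf. Improving the accuracy and speed of support vector machines. *NIPS 9*, 1997.
7. A. Cotter. *Stochastic Optimization for Machine Learning*. PhD thesis, TTIC, 2013. arXiv:1308.3509.
8. A. Cotter, S. Shalev-Shwartz, N. Srebro. Learning optimally sparse support vector machines. *ICML*, 2013.
9. A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*, 2020.
10. W. F. de la Vega, M. Karpinski, R. Kannan, S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. *STOC*, 2005.
11. A. Demontis, M. Melis, B. Biggio, G. Fumera, F. Roli. Super-sparse learning in similarity spaces. arXiv:1712.06131.
12. A. Ergür, J. Rebollo Bueno, P. Valettas. Approximate real symmetric tensor rank. *Arnold Math. J.*, 2023.
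13. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
14. T. Joachims, C.-N. Yu. Sparse kernel SVMs via cutting-plane training. *Machine Learning*, 2009.
15. P. Kar, H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.
16. R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.
17. N. Pham, R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. *KDD*, 2013.
18. S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
19. H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
20. M. Wu, B. Schölkopf, G. Bakır. Building sparse large margin classifiers. *ICML*, 2005.
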